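# A Short Proof of the Highway Bellman Optimality Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step off-policy reinforcement learning needs protection against poor behavioral policies. The *highway gate* of Wang et al. (2024a) provides it by keeping the larger of the 1-step and the $n$-step expected return. Their main theorem states that the resulting operator is a contraction whose only fixed point is the optimal value function (VF). The known proof establishes the contraction, invokes Banach's theorem for uniqueness, and checks separately that the optimal VF is fixed.

We give a simpler proof. The gate is closed at every VF that a Bellman backup does not increase, and every fixed point of either operator is such a VF. The highway equation and Bellman's equation therefore have the same solutions. This argument gives both directions at once and uses no norm, no discounting and no fixed point theorem. Both it and the contraction bounds follow from one inequality that is read off the definitions. The argument also covers the maximizing and softmax variants of the operator.

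## 1 Introduction

When rewards are delayed, multi-step returns carry credit backward faster than one-step backups. If the data come from a suboptimal policy, however, uncorrected multi-step returns can underestimate the optimal VF $Q^*$. Wang et al. (2024a) remove this bias without importance sampling by passing each return through a gate. Their Theorem 3, the main guarantee for the method, holds for all behavioral policies and all lookahead depths.

Their proof treats the gated operator as a new contraction whose fixed point must be identified. We show instead that at any candidate fixed point, the gated backup *equals* the one-step backup. This paper contributes the following:

1. We prove the theorem at full strength, including its intermediate bound by the one-step operator. The fixed point statement no longer depends on the gated operator being a contraction. See Section 3.1, and Appendix A.1 for the whole proof.
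2. We show that the argument does not depend on how the gated returns are combined. It replaces the separate proofs that Wang et al. give for their other two highway operators. See Section 3.2.

## 2 Preliminaries

We work in the setting of Wang et al. (2024a). A Markov decision process (MDP) has a countable state space $\mathcal S$, a finite action space $\mathcal A$, transition probabilities $\mathcal T(s'|s,a)$, bounded rewards with mean $r(s,a)$, and a discount factor $\gamma\in[0,1)$.

A VF is a bounded function on $\mathcal S\times\mathcal A$. Inequalities and maxima of VFs are pointwise, and $\|\cdot\|$ is the supremum norm. A policy $\pi:\mathcal S\to\Delta(\mathcal A)$ has expected discounted return $Q^\pi$, and $Q^*=\sup_\pi Q^\pi$. A policy is *greedy* for $Q$ if at each state $s$ it picks a maximizer of $Q(s,\cdot)$.

**Bellman Operators.** The Bellman Optimality and Expectation Operators are

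$$
\begin{aligned}
(\mathcal BQ)(s,a)&=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal T(\cdot|s,a)}\,\max_{a'}Q(s',a'),\\
(\mathcal B^\pi Q)(s,a)&=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal T(\cdot|s,a)}\,\mathbb E_{a'\sim\pi(\cdot|s')}Q(s',a').
\end{aligned}\tag{1}
$$

We use one classical fact, which Wang et al. also take as given. It concerns only the one-step operator, and Appendix A.3 proves it for completeness.

**Fact 1** (Blackwell, 1965; Puterman, 1994). *A VF $Q$ satisfies $\mathcal BQ=Q$ if and only if $Q=Q^*$.*

**Highway Operator.** The $n$-step expected return $R_n^\pi Q=(\mathcal B^\pi)^{n-1}\mathcal BQ$ satisfies

$$
R_1^\pi Q=\mathcal BQ,\qquad R_{n+1}^\pi Q=\mathcal B^\pi R_n^\pi Q. \tag{2}
$$

Let $\mathcal P_{\widehat\Pi}$ be a distribution on a finite set $\widehat\Pi$ of behavioral policies. Let $\mathcal P_{\mathcal N}$ be a distribution on a finite set $\mathcal N$ of lookahead depths $n\ge1$. All four objects may depend on $(s,a)$. The *Highway Operator* is

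$$
(\mathcal GQ)(s,a)=\mathbb E_{\pi\sim\mathcal P_{\widehat\Pi},\,n\sim\mathcal P_{\mathcal N}}\,
\max\big\{(\mathcal BQ)(s,a),\ (R_n^\pi Q)(s,a)\big\}. \tag{3}
$$

The maximum is the *highway gate*. The function $\mathcal GQ$ is bounded, because $\mathcal B$ and every $\mathcal B^\pi$ preserve the ball $\{\|Q\|\le m\}$ whenever $m\ge\|r\|/(1-\gamma)$.

## 3 The Highway Bellman Optimality Equation

We first identify a set of VFs on which the gate has no effect, and deduce the main theorem. We then consider other ways of combining the returns and compare the two proofs. The proofs are collected in Appendix A.

### 3.1 The Gate Is Closed at Every Fixed Point

Call $Q$ a *supersolution* if $\mathcal BQ\le Q$. For such a VF, even the best action gains nothing in one step, so further steps under a behavioral policy gain nothing either.

**Lemma 1** (Closed gate). *If $\mathcal BQ\le Q$, then $R_n^\pi Q\le\mathcal BQ$ for all $\pi$ and $n$. In particular, $\mathcal GQ=\mathcal BQ$.*

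**MDP Example 1.** Take three states with transitions $x\to y\to z\to z$, one action, zero rewards and $\gamma=0.99$. Then $Q^*=0$, and for $Q=(Q_x,Q_y,Q_z)$,

$$
\mathcal BQ=\gamma\,(Q_y,Q_z,Q_z),\qquad R_2^\pi Q=\gamma^2(Q_z,Q_z,Q_z).
$$

Let $t>0$. The VF $(t,t,t)$ is a supersolution, and the gate rejects the 2-step return everywhere. The VF $(0,0,t)$ is not a supersolution, and the gate accepts the 2-step return at $x$. Thus $Q\ge Q^*$ alone does not close the gate.

**Why supersolutions suffice.** The gate guarantees $\mathcal BQ\le\mathcal GQ$. Every fixed point of $\mathcal G$ is therefore a supersolution, and so is every fixed point of $\mathcal B$. By Lemma 1, the two operators agree at all these points. This gives the second part of the main theorem.

**Theorem 1** (Wang et al., 2024a, Theorem 3). *For every choice of $(\widehat\Pi,\mathcal N,\mathcal P_{\widehat\Pi},\mathcal P_{\mathcal N})$ and all VFs $Q,Q'$:*

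1. $\|\mathcal GQ-\mathcal GQ'\|\le\|\mathcal BQ-\mathcal BQ'\|\le\gamma\|Q-Q'\|$;
2. *$\mathcal GQ=Q$ if and only if $Q=Q^*$.*

**Remark 1.** *The equivalence of $\mathcal GQ=Q$ and $\mathcal BQ=Q$ also holds for $\gamma=1$.*

This is the discount factor in the running example of Wang et al., and their contraction argument does not apply to it.

### 3.2 Aggregating the Gated Returns in Other Ways

Wang et al. define two further operators. The *Highway Optimality Operator* replaces the expectation in (3) by a maximum over $\pi$ and $n$. The *Highway Softmax Operator* averages first over $n$ and then over $\pi$, each time giving a value $v$ a weight proportional to $e^{\alpha v}$. Like $\mathcal G$, both satisfy the following condition.

**Definition 1.** An operator $\mathcal K$ is *gated* if $\mathcal BQ\le\mathcal KQ\le\sup_{\pi,n}R_n^\pi Q$ for every VF $Q$.

**Theorem 2.** *Let $\mathcal K,\mathcal K_1,\mathcal K_2,\dots$ be gated operators and let $Q$ be a VF. Then:*

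1. *$\mathcal KQ=Q$ if and only if $Q=Q^*$;*
2. *$\|\mathcal KQ-Q^*\|\le\|\mathcal BQ-Q^*\|\le\gamma\|Q-Q^*\|$, and hence $\|\mathcal K_k\cdots\mathcal K_1Q-Q^*\|\le\gamma^k\|Q-Q^*\|$.*

This contains Theorems A.1 and A.2 of Wang et al., on changing policy sets and on softmax aggregation.

**Gated operators need not be contractions.** In MDP Example 1, apply the softmax operator with $\mathcal N=\{1,2\}$ and $\alpha=1$ to $(0,0,t)$. Its value at $x$ is $ue^u/(1+e^u)$, where $u=\gamma^2t$. At $u=\ln9$, the derivative with respect to $t$ is $\gamma^2(0.9+0.09\ln9)>1.07$. The operator thus expands some distances, yet the closed-gate argument applies to it unchanged.

### 3.3 Comparison with the Original Proof

Both proofs rely on the classical theory of $\mathcal B$. Table 1 lists how each obtains the remaining steps.

| Step | Wang et al. (2024a) | This paper |
|---|---|---|
| Contraction bounds | Norm estimates for averages and for differences of maxima, with the contraction of $\mathcal B$ and $\mathcal B^\pi$ taken as known | One inequality, (4), read off the definitions |
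| $Q^*$ is a fixed point | A computation at $Q^*$ | Lemma 1, also from (4) |
| No other fixed point exists | Contraction of $\mathcal G$ and Banach's theorem | The same use of Lemma 1 |
| Maximum and softmax variants | Two further proofs | Lemma 1 and the bound already proved |
| Same fixed points as $\mathcal B$ for $\gamma=1$ | Not covered | The same proof |

*Table 1: Ingredients of the two proofs.*

## 4 Related Work

The operators and Theorem 1 are due to Wang et al. (2024a). An earlier report treats the maximizing operator by the same contraction estimate and the same computation at $Q^*$ (Wang et al., 2021). Highway Value Iteration Networks (Wang et al., 2024b) refer back to the original proof of convergence. We know of no other proof of Theorem 1.

Our tools are classical. Deriving a contraction from monotonicity and the effect of adding a constant is the method of Blackwell (1965); see also Crandall and Tartar (1980). The fact that a supersolution dominates the returns of every policy also appears in Blackwell's paper, and it underlies the linear programming formulation of MDPs (Puterman, 1994). The inequality in Lemma 1 is a finite-horizon form of that fact. Shlakhter et al. (2005) use the invariance of the set of supersolutions to accelerate value iteration. What we add is the observation that the gate places every fixed point of $\mathcal G$ in this set, where $\mathcal G$ equals $\mathcal B$.

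Related effects are known for temporally extended actions. Adding options to the primitive actions leaves the optimal value unchanged (Sutton et al., 1999). Macro-actions do not speed up value iteration started from an upper bound (Hauskrecht et al., 1998).

Multi-step lower bounds on $Q^*$ serve as training constraints in He et al. (2017), Tang (2020) and Abraham et al. (2026). Adamczyk et al. (2024) prove convergence of a Bellman operator clipped by valid bounds on $Q^*$. The return inside the highway gate differs from such a bound, since it depends on the current VF and may exceed $Q^*$. That Boltzmann averaging can expand distances is well known (Asadi and Littman, 2017).

## 5 Conclusions

The Highway Operator is never below the Bellman Optimality Operator, and it equals that operator on supersolutions. These two properties force the operators to have the same fixed points, whatever the policies, the depths or the aggregation rule. The inequality that closes the gate also yields the contraction bounds.

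## Appendix A. Theoretical Analysis

### A.1 Proof of the Main Theorem

For VFs $X,Y$, a constant $c\ge0$ and any policy $\pi$, the definitions (1) give

$$
X\le Y+c\quad\Longrightarrow\quad \mathcal B^\pi X\ \le\ \mathcal B^\pi Y+\gamma c\ \le\ \mathcal BY+\gamma c. \tag{4}
$$

The first step inserts the hypothesis into an expectation. The second bounds an average by a maximum.

**Lemma 1.** *If $\mathcal BQ\le Q$, then $R_n^\pi Q\le\mathcal BQ$ for all $\pi$ and $n$. In particular, $\mathcal GQ=\mathcal BQ$.*

*Proof.* Equality holds for $n=1$. If $R_n^\pi Q\le\mathcal BQ\le Q$, then (4) with $c=0$ gives $R_{n+1}^\pi Q=\mathcal B^\pi R_n^\pi Q\le\mathcal BQ$. ∎

**Theorem 1.** *1) $\|\mathcal GQ-\mathcal GQ'\|\le\|\mathcal BQ-\mathcal BQ'\|\le\gamma\|Q-Q'\|$. 2) $\mathcal GQ=Q$ if and only if $Q=Q^*$.*

*Proof.* 1) Put $c=\|\mathcal BQ-\mathcal BQ'\|$. The bound

$$
R_n^\pi Q\le R_n^\pi Q'+c \tag{5}
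$$

holds for $n=1$, and (4) carries it from $n$ to $n+1$. Inserting it into (3) gives $\mathcal GQ\le\mathcal GQ'+c$. With $\pi$ greedy for $Q$, (4) also gives $\mathcal BQ=\mathcal B^\pi Q\le\mathcal BQ'+\gamma\|Q-Q'\|$. Exchanging $Q$ and $Q'$ completes both bounds.

2) Suppose $Q$ is fixed by either $\mathcal B$ or $\mathcal G$. Since $\mathcal BQ\le\mathcal GQ$ by (3), in both cases $\mathcal BQ\le Q$. Lemma 1 gives $\mathcal GQ=\mathcal BQ$, so $Q$ is fixed by both. Thus $\mathcal G$ has the same fixed points as $\mathcal B$, namely $Q^*$ alone (Fact 1). ∎

### A.2 Proofs of the Other Statements in Section 3

*Proof of Remark 1.* Inequality (4), Lemma 1 and the argument for part 2 above do not use $\gamma<1$ before the final appeal to Fact 1. ∎

*Proof of Theorem 2.* 1) By Definition 1, $\mathcal BQ\le\mathcal KQ$. By Lemma 1, equality holds when $\mathcal BQ\le Q$. These are the only properties of $\mathcal G$ used in part 2 above.

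2) Put $c=\|\mathcal BQ-Q^*\|=\|\mathcal BQ-\mathcal BQ^*\|$, which is at most $\gamma\|Q-Q^*\|$. By (5) and Lemma 1, $R_n^\pi Q\le R_n^\pi Q^*+c\le Q^*+c$ for all $\pi$ and $n$. Hence

$$
Q^*-c\le\mathcal BQ\le\mathcal KQ\le Q^*+c.
$$

This is the bound for one operator. Applying it $k$ times gives the last claim. ∎

### A.3 Proof of Fact 1

This is the classical argument. We include it to show that Fact 1 needs no fixed point theorem either. It uses only (4) and Lemma 1, neither of which depends on Fact 1.

*Proof.* Taking $c=0$ and $\pi$ greedy for $X$ in (4) shows that $\mathcal B$ is monotone. Let $m=\|r\|/(1-\gamma)$. Since $\mathcal B$ preserves $\{\|Q\|\le m\}$, its iterates from the constant VF $m$ decrease and stay bounded. Their pointwise limit is a fixed point of $\mathcal B$, by bounded convergence and the finiteness of $\mathcal A$.

Now let $Q$ be any VF with $\mathcal BQ=Q$. Lemma 1 gives $R_n^\pi Q\le Q$ for every $\pi$. Equality holds when $\pi$ is greedy for $Q$, because then $\mathcal B^\pi Q=Q$. Unrolling (2),

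$$
(R_n^\pi Q)(s,a)=\mathbb E_\pi\Big[\sum_{t<n}\gamma^tr_t+\gamma^n\max_{a'}Q(s_n,a')\ \Big|\ s_0=s,\ a_0=a\Big],
$$

which tends to $Q^\pi(s,a)$ as $n\to\infty$. So $Q^\pi\le Q$ for every $\pi$, with equality for a greedy policy. Hence $Q=Q^*$. ∎

## Appendix B. Limitations

The original proof is already short, and it needs only the uniqueness half of Banach's theorem. Our saving lies in the number of ingredients and in the dependence between steps, more than in length. Part 1 is the original estimate in one-sided form, derived from the definitions, while part 2 takes a different route.

For $\gamma=1$ we show only that the two equations have the same solutions, which need not be unique. Like the original theorem, all statements concern exact expected returns. They do not cover a gate applied to sampled returns or used with function approximation.
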